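# Minimax Prediction in Scalar-on-Image Regression via Trimmed Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of a scalar response from an $N\times N$ image when the gradient of the coefficient image is approximately $s$-sparse and the covariance eigenvalues of the predictor decay as $l^{-2q}$. The error bound of Wang and Zhu (2017) for this problem needs a sample size of order $s^{2q+1}$, up to a logarithm, and never falls below the noise level. We obtain the minimax rate up to constants from order $s\log(eN^2/s)$ observations. A trimmed total variation estimator attains this rate for every $q>0$ and arbitrary eigenvectors. For the Haar designs of Wang and Zhu, an adaptive polynomial-time algorithm also attains it. We further determine the worst-case rate of optimally tuned ordinary total variation, in which $s\log(eN^2/s)$ is replaced by $(sN^{4q})^{1/(2q+1)}$. The bound for the trimmed estimator extends to generalized linear models, including logistic regression.

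**Keywords:** Functional regression; Gradient sparsity; Minimax rate; Prediction; Total variation

## 1 Introduction

Our aim is to find how accurately a scalar response can be predicted from an image whose pixels are strongly correlated, when the coefficient image is nearly piecewise constant. The question comes from neuroimaging, where an outcome may depend on a few brain regions and pixels far outnumber subjects. For an image $X\in\mathbb R^{N\times N}$, covariates $Z\in\mathbb R^p$ and a link function $g$, Wang and Zhu (2017) proposed the exponential family model

$$g\{\mathbb E(Y\mid X,Z)\}=\theta_0^\top Z+\langle X,\beta_0\rangle \tag{1}$$

and estimated $\beta_0$ by total variation (TV) minimization.

Write $\|h\|_X^2=\mathbb E\langle X,h\rangle^2$, and let $T_s(\beta)$ be the $\ell_1$ norm of $\nabla\beta$ after its $s$ largest entries in absolute value are deleted. The main theorem of Wang and Zhu treats the linear model with noise level $\sigma$. It assumes that the Haar coefficients of $X$ are independent, and that their variances are of order $l^{-2q}$, $q>1/2$, in an ordering tied to the coefficient image. For $n\ge Cs^{2q+1}\log(N^2/s^{2q+1})$, it states that

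$$\|\hat\beta-\beta_0\|_X\le C\{\sigma+(s\log N)^{-q-1/2}T_s(\beta_0)\}, \tag{2}$$

$$\|\hat\beta-\beta_0\|_{TV}\le C\log(N^2/s)\{(s\log N)^{q+1/2}\sigma+T_s(\beta_0)\}. \tag{3}$$

The noise term in (2) does not decrease with $n$. Moreover, a single large shape has at least order $N$ boundary edges, and then $s^{2q+1}$ exceeds the number of pixels.

Model (1) is both a high-dimensional linear model and a functional linear model. On the high-dimensional side, Needell and Ward (2013) and Cai and Xu (2015) analyzed TV minimization with nearly isometric measurements. Hütter and Rigollet (2016) and Zhang (2026) studied direct observations. Xu and Fan (2021) and Xu, Fan and Negahban (2020) reached the sample size $s\log(eN^2/s)$ with nonconvex algorithms for well-conditioned designs. The sample size in the last paper grows with the squared condition number of the covariance, which is of order $N^{8q}$ here.

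On the functional side, van de Geer and Lederer (2013) showed that eigenvalue decay helps the Lasso. For $q>1/2$, their eigenvalue bound yields squared error $(\log n/n)^{2q/(2q+1)}$ on an $\ell_1$ ball with fixed design. Del Álamo and Munk (2020) obtained minimax rates, up to logarithms, for bounded variation functions in white noise inverse problems. These results do not give the optimal prediction error for approximately gradient-sparse images under a decaying spectrum.

We make three contributions. First, using $T_s$ itself as the penalty, we prove that

$$\|\hat\beta-\beta_0\|_X\le C\Big\{\sigma\sqrt{k/n}+k^{-q-1/2}T_s(\beta_0)\Big\},\qquad 1+s\log(eN^2/s)\le k\le cn, \tag{4}$$

where $k$ is a tuning parameter. This holds for all $q>0$, without independence of the Haar coefficients or any condition on eigenvectors, and it is minimax optimal with no logarithmic gap. Second, for Haar designs we attain (4) in polynomial time without knowing $s$, $q$ or $\sigma$. Third, we improve (2) and (3) for ordinary TV, and we determine exactly how far that estimator is from minimax in the worst case.

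Several tools are borrowed. The penalty applies the trimmed Lasso (Bertsimas et al. 2017) to the gradient. Our rounding lemma is a discrete relative of the piecewise Poincaré inequality of Friedrich (2018), and our sampling lemma is a weighted form of Maurey's method (Pisier 1981). The algorithm combines wavelet tree models (Donoho 1997; Baraniuk et al. 2010) with the decreasing thresholds and inductive analysis of Xu and Fan (2021) and Ndaoud (2020). The lower bound for ordinary TV adapts the noise barrier and large-signal bias of Bellec (2018). Related failures of the Lasso appear in Kelner et al. (2021) and Pathak and Ma (2024).

Section 2 treats the linear model and Section 3 the generalized model. Section 4 concludes, and the Appendix contains the proofs.

## 2 Linear scalar-on-image regression model

We observe $n$ independent copies of $(X,Y)$, where

$$Y=\langle X,\beta_0\rangle+\varepsilon. \tag{5}$$

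Let $N\ge2$ be a power of two and $P=N^2$. Let $A_X$ be the $n\times P$ design matrix. For vectors in $\mathbb R^n$, put $\langle y,y'\rangle_n=n^{-1}y^\top y'$, with norm $\|\cdot\|_n$. Inside these two symbols, an image $h$ stands for $A_Xh$.

### 2.1 Trimmed total variation

The gradient $\nabla\beta$ lists the differences of $\beta$ across the edges of the pixel grid. There are fewer than $2P$ edges, and $\|\nabla\beta\|_2\le\sqrt8\|\beta\|_2$. Set

$$\|\beta\|_{TV}=\|\nabla\beta\|_1,\qquad T_s(\beta)=\min_{|S|\le s}\|(\nabla\beta)_{S^c}\|_1 .$$

Thus $T_0$ is the TV seminorm, $T_s$ is homogeneous, and $T_{2s}(\beta-\beta')\le T_s(\beta)+T_s(\beta')$. For integers $0\le s\le P$, define

$$\mathcal B(s,R)=\{\beta:T_s(\beta)\le R\},\qquad d_s=1+s\log(eP/s),\qquad d_0=1.$$

The orthonormal bivariate Haar basis $\{\phi_l\}$ consists of the constant image and three wavelets for each dyadic square of side at least two. The $3P/4$ wavelets on squares of side two are called *finest*. Each of them has at most 12 nonzero gradient entries. We use two published facts:

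$$\|\phi_l\|_{TV}\le8,\qquad |\gamma_{(j)}|\le C\|g\|_{TV}/j. \tag{6}$$

Here $g$ is any image with mean zero and $\gamma_{(j)}$ is its $j$th largest Haar coefficient in absolute value (Cohen et al. 1999; Needell and Ward 2013).

### 2.2 Estimation

The ordinary TV estimator of Wang and Zhu solves

$$\text{minimize }\|\beta\|_{TV}\quad\text{subject to }\|Y-A_X\beta\|_n\le\lambda. \tag{7}$$

Its penalized form minimizes

$$\|Y-A_X\beta\|_n^2+\breve\lambda\|\beta\|_{TV}. \tag{8}$$

For a real $k\ge1$, the *trimmed TV estimator* minimizes

$$\|Y-A_X\beta\|_n^2+k^{-2q-1}T_s(\beta)^2. \tag{9}$$

A minimizer exists, because fixing the deleted edges leaves a convex quadratic program that is bounded below. Minimizers of (8), and of (9) with $s=0$, solve (7) for some $\lambda$.

For $s\ge1$, (9) is not convex, so we also give a fast algorithm. Its inputs are a number of iterations $J\ge1$, a constant $\kappa\ge1$, and scales $\omega_l>0$ that approximate $\mathbb E\langle X,\phi_l\rangle^2$ in the sense of A3 below. Number the Haar functions so that $\omega_1\ge\omega_2\ge\cdots$. We work with the coordinates $\vartheta_l=\omega_l^{1/2}\langle\beta,\phi_l\rangle$ and the design matrix $W_{il}=\omega_l^{-1/2}\langle X_i,\phi_l\rangle$.

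The dyadic squares of side at least two form a tree. Let $I(Q)$ index the wavelets of a square $Q$, with the constant image assigned to the root. For a subtree $\mathcal T$ that is empty or contains the root, let $I(\mathcal T)=\bigcup_{Q\in\mathcal T}I(Q)$. Define

$$w_K(l)=1+\max\{0,\log(l/K)\},\qquad \operatorname{cost}_K(S)=\min_{\mathcal T}\Big\{|\mathcal T|+\sum_{l\in S\setminus I(\mathcal T)}w_K(l)\Big\}. \tag{10}$$

The tree will represent the large jumps of $\beta_0$, and the weighted indices will represent the remainder. The algorithm runs as follows.

*Step 1.* For each $K\in\{1,2,4,\dots\}$ with $K\le n$, set $\vartheta^{(0)}=0$ and $r_j=4\sqrt\kappa\,\|Y\|_n\{1-1/(2\kappa)\}^j$. Carry out Steps 2 and 3 for $j=0,\dots,J-1$.

*Step 2.* Compute $z=\vartheta^{(j)}+n^{-1}W^\top(Y-W\vartheta^{(j)})$ and $\tau=r_j^2/(16\kappa^2K)$.

*Step 3.* Find a set $S$ maximizing $\|z_S\|_2^2-\tau\operatorname{cost}_K(S)$, and put $\vartheta^{(j+1)}=z_S$.

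*Step 4.* Among all iterates, return the image $\tilde\beta$ with the smallest squared error on an independent sample of size $n$.

Step 3 takes $O(P)$ operations. For a given $\mathcal T$, the best $S$ consists of $I(\mathcal T)$ and all $l$ with $z_l^2>\tau w_K(l)$. It remains to maximize

$$\sum_{Q\in\mathcal T}\Big[\sum_{l\in I(Q)}\min\{z_l^2,\tau w_K(l)\}-\tau\Big],$$

which takes one pass from the leaves to the root. The whole algorithm uses $O(nPJ\log n+P\log P)$ operations. Obtaining the second sample by splitting the data changes only constants.

### 2.3 The error bound

Let $\rho_1\ge\dots\ge\rho_P$ be the eigenvalues of $\Sigma=\mathbb E\{\operatorname{vec}(X)\operatorname{vec}(X)^\top\}$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.

**A1** $\mathbb E(\varepsilon\mid X)=0$ and $\|\varepsilon\|_{\psi_2}\le L\sigma$.

**A2** $\|\langle X,h\rangle\|_{\psi_2}\le L\|h\|_X$ for all $h$, and $\rho_l\le c_\rho l^{-2q}$ for all $l$, where $q>0$.

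**A3** The scales are nonrandom, and $\kappa^{-1}\sum_l\omega_l\gamma_l^2\le\|\sum_l\gamma_l\phi_l\|_X^2\le\sum_l\omega_l\gamma_l^2$ for all $\gamma$.

The assumptions of Wang and Zhu imply A1 and A2. Only the algorithm needs A3, and their design assumption supplies it with $\kappa=3$. Indeed, take $\omega_l$ to be twice the sample second moment of $\langle X,\phi_l\rangle$ in $n$ held-out images, and condition on those images. By Bernstein's inequality, A3 then holds with probability at least $1-2Pe^{-cn}$.

Below, $c$ and $C$ denote positive constants that depend only on $q,L,c_\rho$, and on $\kappa$ where A3 is used.

**Theorem 2.1.** *Assume A1–A2 and $d_s\le k\le cn$. With probability at least $1-Ce^{-k}$, every minimizer $\hat\beta$ of (9) satisfies*

$$\|\hat\beta-\beta_0\|_X\le C\Big\{\sigma\sqrt{k/n}+k^{-q-1/2}T_s(\beta_0)\Big\} \tag{11}$$

*and*

$$T_{2s}(\hat\beta-\beta_0)\le C\big\{\sigma k^{q+1}n^{-1/2}+T_s(\beta_0)\big\}. \tag{12}$$

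**Theorem 2.2.** *Assume A1–A3. For every $s$ and $k$ with $\max\{d_s,\log(nJ)\}\le k\le cn$, with probability at least $1-Ce^{-k}$,*

$$\|\tilde\beta-\beta_0\|_X\le C\Big\{\sigma\sqrt{k/n}+k^{-q-1/2}T_s(\beta_0)+e^{-J/(2\kappa)}\|Y\|_n\Big\}.$$

**Remark 2.1.** Taking $k\asymp s\log N$ in (11) gives (2) with $\sigma$ replaced by $\sigma\sqrt{s\log N/n}$, and needs only $n\ge Cs\log N$. Taking $k=cn$ gives the bound $C\{\sigma+n^{-q-1/2}T_s(\beta_0)\}$ with probability at least $1-Ce^{-cn}$. The estimator $\tilde\beta$ does not use $s$, $k$, $q$ or $\sigma$. If $s\ge1$ and $n,J\le P$, then $\log(nJ)\le2d_s$, so this adaptation costs only a constant factor.

### 2.4 Optimality

The *Gaussian Haar model* is (5) with $4n\le P$ and $X=\sum_{l=1}^Pl^{-q}\xi_l\phi_l$. The Haar basis may be numbered in any fixed order. The $\xi_l\sim N(0,1)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. For $1\le d\le n$, put

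$$\mathcal R(d)=\min_{d\le k\le n}\Big\{\sigma\sqrt{\frac kn}+\frac R{k^{q+1/2}}\Big\}\asymp\sigma\sqrt{\frac dn}+R^{\frac1{2q+2}}\Big(\frac\sigma{\sqrt n}\Big)^{\frac{2q+1}{2q+2}}+\frac R{n^{q+1/2}}. \tag{13}$$

**Theorem 2.3.** *In the Gaussian Haar model, let $s=0$ or $12\le s\le P$, and let $d_s\le n$. For all $\sigma,R\ge0$ and every estimator $\bar\beta$,*

$$\sup_{\beta_0\in\mathcal B(s,R)}\Pr\{\|\bar\beta-\beta_0\|_X\ge c\,\mathcal R(d_s)\}\ge1/7 .$$

**Remark 2.2.** For $n\ge Cd_s$, Theorems 2.1 and 2.3 show that the minimax rate is $\mathcal R(d_s)$, uniformly in $n,N,s,\sigma$ and $R$. On a fixed TV ball with fixed $\sigma>0$, the squared rate is $n^{-(2q+1)/(2q+2)}$, and a solution of (7) attains it. This is the classical exponent for smoothness $1+2q$ in two dimensions (Donoho and Johnstone 1998). Theorem 2.1 shows that it is attained whatever the eigenvectors of $\Sigma$ are.

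We now turn to ordinary TV with $s\ge1$. Let $S$ index the $s$ largest entries of $\nabla\beta_0$ in absolute value, and suppose that $D\ge1$ satisfies

$$\|(\nabla h)_S\|_1\le3D^{q+1/2}\|h\|_X\quad\text{for all }h. \tag{14}$$

If $\rho_P>0$, the Cauchy–Schwarz inequality gives (14) for any set of at most $s$ edges and any $D\ge D_s=(s/\rho_P)^{1/(2q+1)}$. In the Gaussian Haar model, $D_s=(sN^{4q})^{1/(2q+1)}$.

**Theorem 2.4.** *Assume A1–A2, (14) and $D\le k\le cn$. Let $\hat\beta$ minimize (8) with $\breve\lambda=C_*\sigma k^{-q}n^{-1/2}$, for a suitable constant $C_*$. If $\sigma=0$, let it solve (7) with $\lambda=0$ instead. With probability at least $1-Ce^{-k}$, (11) holds and*

$$\|\hat\beta-\beta_0\|_{TV}\le C\{\sigma k^{q+1}n^{-1/2}+T_s(\beta_0)\}.$$

**Theorem 2.5.** *In the Gaussian Haar model, let $12\le s\le P$. There are a constant $c_1=c_1(q)>0$ and an image $u\ne0$ with $\|\nabla u\|_0\le s$ for which the following holds. If $\beta_0=\mu u$ with $\mu>0$, then with probability at least $1-Ce^{-c\min(n,D_s)}$, every solution of (7), for every $\lambda\ge0$, satisfies*

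$$\|\hat\beta-\beta_0\|_X\ge\begin{cases}c\|\beta_0\|_X,&n<c_1D_s,\\[2pt] c\min\{\|\beta_0\|_X,\ \sigma\sqrt{D_s/n}\},&n\ge c_1D_s.\end{cases}$$

**Remark 2.3.** We have $\mathcal R(D_s)\le\sigma\sqrt{D_s/n}+\mathcal R(1)$ and $\mathcal B(0,R)\subset\mathcal B(s,R)$. For $n\ge CD_s$, Theorems 2.3–2.5 therefore show that optimally tuned ordinary TV has worst-case rate exactly $\mathcal R(D_s)$ on $\mathcal B(s,R)$. For $n<c_1D_s$, its worst-case error is unbounded, even without noise. Choosing $\lambda$ from the data changes neither conclusion.

**Remark 2.4.** Wang and Zhu require $a_1l^{-2q}\le\rho_{(l)}\le a_2l^{-2q}$, for constants $a_1,a_2$, in the ordering induced by the Haar coefficients of any image. There are three ways to read this condition.

- Taken literally, it covers every ordering and forces $a_2/a_1\ge N^{4q}$. It also gives $\rho_P\ge a_1$, so (14) holds with $D\le Cs$, where $C$ depends on $a_1$.
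- It can be read as an alignment condition: the $O(s\log N)$ Haar functions that jump across $S$ have variances at least $c(s\log N)^{-2q}$. Then (6) and the Cauchy–Schwarz inequality give (14) with $D\le Cs\log N$.
- It can be read as decay in one fixed ordering. Then (2) is false for ordinary TV: take $s=12$, $n=\lceil\log^2N\rceil$ and large $N$ and $\mu$ in Theorem 2.5.

Under the first two readings, Theorem 2.4 with $k\asymp s\log N$ improves (2) and (3) for their own estimator, suitably tuned. Both noise terms shrink by the factor $\sqrt{s\log N/n}$, the factor $\log(N^2/s)$ disappears, and $n\ge Cs\log N$ suffices. Theorems 2.1 and 2.2 apply under all three readings.

## 3 Generalized scalar-on-image regression models

Consider (1) with the canonical link and cumulant function $b$. Put $\eta_0=\theta_0^\top Z+\langle X,\beta_0\rangle$ and $\varepsilon=Y-\dot b(\eta_0)$, so that $\mathbb E(\varepsilon\mid X,Z)=0$.

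### 3.1 Estimation

With $\eta_i=\theta^\top Z_i+\langle X_i,\beta\rangle$, define the criterion

$$\frac1n\sum_{i=1}^n\{b(\eta_i)-Y_i\eta_i\}+k^{-2q-1}T_s(\beta)^2. \tag{15}$$

Let $(\hat\theta,\hat\beta)$ be a minimizer, or any pair at which (15) is no larger than at $(\theta_0,\beta_0)$.

### 3.2 The error bound

Write $\|(\theta,\beta)\|_{X,Z}^2=\mathbb E(\theta^\top Z+\langle X,\beta\rangle)^2$.

**B1** $\|\varepsilon\|_{\psi_2}\le L\sigma$, $\mathbb E\eta_0^2\le B^2$, and $\|\theta^\top Z+\langle X,\beta\rangle\|_{\psi_2}\le L\|(\theta,\beta)\|_{X,Z}$ for all $(\theta,\beta)$.

**B2** $\ddot b$ is continuous and positive on $\mathbb R$.

Wang and Zhu assume $\inf\ddot b>0$, which excludes logistic regression. Condition B2 allows it.

**Theorem 3.1.** *Assume A2, B1–B2 and $p+d_s\le k\le cn$. Suppose that $\Delta=\sigma\sqrt{k/n}+k^{-q-1/2}T_s(\beta_0)\le c$. With probability at least $1-Ce^{-k}$,*

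$$\|(\hat\theta-\theta_0,\hat\beta-\beta_0)\|_{X,Z}\le C\Delta$$

*and (12) holds. The constants may also depend on $B$ and $b$.*

## 4 Conclusion

We have determined the minimax prediction rate for approximately gradient-sparse images under a polynomially decaying spectrum, and the worst-case rate of ordinary TV. Both have the form (13), with effective dimensions $d_s$ and $D_s$ respectively. The lower bounds concern the Gaussian Haar model, and particular designs may allow faster rates. We do not know whether (11) can be attained in polynomial time for $s\ge1$ under A1–A2 alone. We have also not addressed root-$n$ estimation of $\theta_0$ or numerical performance.

## References

1. Baraniuk RG, Cevher V, Duarte MF, Hegde C. Model-based compressive sensing. IEEE Trans Inform Theory. 2010; 56:1982–2001.
2. Bellec PC. The noise barrier and the large signal bias of the Lasso and other convex estimators. 2018; arXiv:1804.01230.
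3. Bertsimas D, Copenhaver MS, Mazumder R. The trimmed Lasso: sparsity and robustness. 2017; arXiv:1708.04527.
4. Cai JF, Xu W. Guarantees of total variation minimization for signal recovery. Information and Inference. 2015; arXiv:1301.6791.
5. Cohen A, DeVore R, Petrushev P, Xu H. Nonlinear approximation and the space $BV(\mathbb R^2)$. Amer J Math. 1999; 121:587–628.
6. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland; 2001.
7. del Álamo M, Munk A. Total variation multiscale estimators for linear inverse problems. Information and Inference. 2020; arXiv:1905.08515.
8. Donoho DL. CART and best-ortho-basis: a connection. Ann Statist. 1997; 25:1870–1911.
9. Donoho DL, Johnstone IM. Minimax estimation via wavelet shrinkage. Ann Statist. 1998; 26:879–921.
10. Friedrich M. A piecewise Korn inequality in SBD and applications to embedding and density results. SIAM J Math Anal. 2018; 50:3842–3918.
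11. Hütter JC, Rigollet P. Optimal rates for total variation denoising. COLT. 2016; arXiv:1603.09388.
12. Kelner J, Koehler F, Meka R, Rohatgi D. On the power of preconditioning in sparse linear regression. 2021; arXiv:2106.09207.
13. Massart P. Concentration Inequalities and Model Selection. Springer; 2007.
14. Mendelson S. Learning without concentration. J ACM. 2015; 62(3):21.
15. Ndaoud M. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. 2020; arXiv:2008.12236.
16. Needell D, Ward R. Stable image reconstruction using total variation minimization. SIAM J Imaging Sci. 2013; 6:1035–1058.
17. Pathak R, Ma C. On the design-dependent suboptimality of the Lasso. 2024; arXiv:2402.00382.
18. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique; 1981.
19. Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans Inform Theory. 2011; 57:6976–6994.
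20. van de Geer S, Lederer J. The Lasso, correlated design, and improved oracle inequalities. IMS Collections. 2013; arXiv:1107.0189.
21. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
22. Wang X, Zhu H. Generalized scalar-on-image regression models via total variation. J Amer Statist Assoc. 2017; 112:1156–1168.
23. Xu S, Fan Z. Iterative alpha expansion for estimating gradient-sparse signals from linear measurements. J R Statist Soc B. 2021; arXiv:1905.06097.
24. Xu S, Fan Z, Negahban S. Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. COLT. 2020; arXiv:2006.01662.
25. Zhang T. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. 2026; arXiv:2611.40270.

## 5 Appendix

Constants may change from line to line. Throughout, put

$$\delta=\sigma\sqrt{k/n},\qquad t_0=k^{-q-1/2}T_s(\beta_0),\qquad t(h)=k^{-q-1/2}T_{2s}(h),\qquad \alpha=\min(q,1/4).$$

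A set has *complexity* $m$ if it is a nonrandom union of at most $e^m$ subspaces, each of dimension at most $m$. The sum of two sets of complexities $m$ and $m'$ has complexity $m+m'$.

Almost surely, every $X_i$ lies in the range of $\Sigma$, so images with $\|h\|_X=0$ do not affect $A_Xh$. By Bernstein's inequality, the event $\mathcal E=\{\|\varepsilon\|_n\le C\sigma\}$ has probability at least $1-e^{-n}$.

### 5.1 Proof of Theorem 2.1

Let $h=\hat\beta-\beta_0$. Comparing the values of (9) at $\hat\beta$ and $\beta_0$ gives

$$\|h\|_n^2+k^{-2q-1}T_s(\hat\beta)^2\le2\langle\varepsilon,h\rangle_n+t_0^2.$$

Since $t(h)^2\le2k^{-2q-1}T_s(\hat\beta)^2+2t_0^2$, it follows that

$$\|h\|_n^2+\tfrac12t(h)^2\le2\langle\varepsilon,h\rangle_n+2t_0^2.$$

Put $x=\|h\|_X+t(h)$. Parts (i) and (iv) of Lemma 5.1 give $x^2\le C(\delta x+t_0^2)$. Hence $x\le C(\delta+t_0)$, which proves (11) and (12). ∎

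**Lemma 5.1.** *Assume A1–A2 and $k\ge d_s$. With probability at least $1-Ce^{-\min(k,n)}$, the following hold for all images $h$, where $\mathcal U_k$ is the set in Lemma 5.3.*

*(i) $|\langle\varepsilon,h\rangle_n|\le C\delta\{\|h\|_X+t(h)\}$.*

*(ii) Some $v\in\mathcal U_k$ has $\|h-v\|_X\le Ct(h)$ and $\|h-v\|_n\le C(1+\sqrt{k/n})\,t(h)$.*

*(iii) $\|h\|_n\le C(1+\sqrt{k/n})\{\|h\|_X+t(h)\}$.*

*(iv) If $k\le cn$, then $\|h\|_X\le2\|h\|_n+Ct(h)$.*

*Proof.* Work on $\mathcal E$. Apply Lemma 5.2 to $\mathcal U_k$ and to each set $\mathcal U_{2^ik}+\mathcal U_{2^{i+1}k}$, $i\ge0$, which has complexity $C2^ik$. The failure probabilities sum to at most $Ce^{-k}$.

By Lemma 5.3, there are $v_i\in\mathcal U_{2^ik}$ with $\|h-v_i\|_X\le C2^{-i(q+1/2)}t(h)$. Therefore

$$\|v_{i+1}-v_i\|_n\le C(1+\sqrt{k/n})\,2^{-iq}t(h),\qquad |\langle\varepsilon,v_{i+1}-v_i\rangle_n|\le C\delta\,2^{-iq}t(h).$$

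Both bounds are summable because $q>0$, and $A_Xv_i\to A_Xh$. This proves (ii) with $v=v_0$, and also $|\langle\varepsilon,h-v_0\rangle_n|\le C\delta t(h)$. Lemma 5.2 applied to $v_0$ now gives (i) and (iii). For $k\le cn$ it also gives $\|v_0\|_X\le2\|v_0\|_n$, and hence (iv). ∎

**Lemma 5.2.** *Let $\mathcal V$ have complexity $m\ge1$. On $\mathcal E$, outside an event of probability $4e^{-m}$, every $v\in\mathcal V$ satisfies*

$$\big|\|v\|_n^2-\|v\|_X^2\big|\le C\big(\sqrt{m/n}+m/n\big)\|v\|_X^2,\qquad |\langle\varepsilon,v\rangle_n|\le C\sigma\sqrt{m/n}\,\|v\|_X.$$

*Proof.* Fix $v$ with $\|v\|_X=1$. The variables $\langle X,v\rangle^2-1$ and, if $\sigma>0$, $\varepsilon\langle X,v\rangle/\sigma$ are centered with bounded subexponential norms. By Bernstein's inequality, each sample mean is at most $C(\sqrt{m/n}+m/n)$ in absolute value, except with probability $2e^{-5m}$.

In each subspace, take a $1/4$-net of the $\|\cdot\|_X$-unit sphere with at most $9^m$ points. The supremum of the absolute value of a linear or quadratic form over the sphere is at most twice its maximum over the net. A union bound gives the first claim, and the second claim for $m\le n$. For $m>n$, use $|\langle\varepsilon,v\rangle_n|\le\|\varepsilon\|_n\|v\|_n$ and the first claim. ∎

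The next lemma replaces the assumptions on eigenvectors and ordering.

**Lemma 5.3.** *Assume A2. For each $m\ge d_s$ there is a set $\mathcal U_m$ of complexity $Cm$ such that, for all $h$,*

$$\min_{v\in\mathcal U_m}\|h-v\|_X\le Cm^{-q-1/2}T_{2s}(h).$$

*Proof.* If $m\ge P$, take the whole space. Otherwise, let $\Pi$ project onto the leading $\lceil m\rceil$ eigenvectors of $\Sigma$. Put $b_l=\Sigma^{1/2}(I-\Pi)\phi_l$, and number the Haar functions so that $\|b_l\|_2$ is nonincreasing. A sum of $l$ diagonal entries of a symmetric matrix is at most the sum of its $l$ largest eigenvalues. Hence

$$l\|b_l\|_2^2\le c_\rho\sum_{j=1}^l(m+j)^{-2q}\le c_\rho m^{-2q}\sum_{j=1}^l(m/j)^{2\alpha}\le2c_\rho\,l\,m^{-2q}(m/l)^{2\alpha}.$$

So $\|b_l\|_2\le Cm^{-q}(m/l)^\alpha$.

By Lemma 5.4, $h=u+g$ with $\|\nabla u\|_0\le4s$ and $\|g\|_{TV}\le3T_{2s}(h)$. After adding a constant to $u$, we may assume that $g$ has mean zero. By (6), Lemma 5.5 applies to the Haar coefficients of $g$. It gives an image $g'$ whose Haar support has total $w_m$-weight at most $Cm$, with

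$$\|(I-\Pi)(g-g')\|_X\le Cm^{-q-1/2}T_{2s}(h).$$

Thus $v=u+g'+\Pi(g-g')$ has the required accuracy. It remains to check that each of its three terms lies in a set of complexity $Cm$ that does not depend on $h$.

The last term lies in the range of $\Pi$. Deleting $4s$ edges splits the grid into at most $4s+1$ components. Hence $u$ lies in one of at most $\binom{4P}{4s}\le e^{4d_s}$ subspaces of dimension at most $4s+1$. Finally, an index set of total weight at most $x$ has at most $x$ elements, and the number of such sets is at most

$$e^{2x}\prod_l\big(1+e^{-2w_m(l)}\big)\le\exp\Big\{2x+e^{-2}\sum_l\min(1,m^2/l^2)\Big\}\le e^{2x+m}. \tag{16}$$

This covers $g'$. ∎

**Lemma 5.4.** *For every image $\beta$ and integer $s\ge0$, there is an image $u$ with $\|\nabla u\|_0\le2s$ and $\|\beta-u\|_{TV}\le3T_s(\beta)$.*

*Proof.* If $s=0$, take $u=0$. If $T_s(\beta)=0$, take $u=\beta$. Otherwise, let $S$ attain the minimum defining $T_s(\beta)$, and put $a=T_s(\beta)/s$. Define $u=a\lfloor\beta/a+U\rfloor$ pixel by pixel, with a single $U$ uniform on $[0,1)$.

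This rounding is monotone and unbiased, so $\mathbb E|(\nabla u)_e|=|(\nabla\beta)_e|$ for every edge $e$. Fix a value of $U$ with $\|(\nabla u)_{S^c}\|_1\le T_s(\beta)$. Every nonzero entry of $\nabla u$ has absolute value at least $a$, so at most $s$ of them lie outside $S$.

The values of $\beta-u$ lie in an interval of length $a$. The edges in $S$ therefore contribute at most $sa=T_s(\beta)$ to $\|\beta-u\|_{TV}$. The other edges contribute at most $2T_s(\beta)$. ∎

**Lemma 5.5.** *Let $m\ge1$ and let $b_1,\dots,b_P$ be vectors with $\|b_l\|_2\le A(m/l)^\alpha$ for $l>m$. Suppose that the sorted entries of $\gamma\in\mathbb R^P$ satisfy $|\gamma_{(j)}|\le V/j$. Then some $\gamma'$ satisfies*

$$\sum_{l:\gamma'_l\ne0}w_m(l)\le Cm,\qquad\Big\|\sum_l(\gamma_l-\gamma'_l)b_l\Big\|_2\le CAVm^{-1/2}.$$

*Proof.* Assume $V>0$, and put $\gamma'_l=\gamma_l$ for $l\le m$. For $i\ge1$, let $I_i=\{l:2^{i-1}m<l\le2^im\}$ and $m_i=m2^{-\alpha i}$. For $l\in I_i$, let $\pi_l=\min(1,m_i|\gamma_l|/V)$. Independently for each such $l$, set $\gamma'_l=\gamma_l/\pi_l$ with probability $\pi_l$, and $\gamma'_l=0$ otherwise. Then $\mathbb E\gamma'_l=\gamma_l$ and $\operatorname{Var}(\gamma'_l)\le(V/m_i)^2\pi_l$. Also,

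$$\sum_{l\in I_i}\pi_l\le\int_0^{2^im}\min(1,m_i/x)\,dx=m_i\{1+(1+\alpha)i\log2\}\le2im_i.$$

Since $w_m(l)\le2i$ on $I_i$, the expected weight of the support is at most $m+4m\sum_ii^22^{-\alpha i}\le Cm$. By independence, the expected squared error is at most

$$\sum_{i\ge1}A^22^{-2\alpha(i-1)}(V/m_i)^2\,2im_i\le C\frac{A^2V^2}m\sum_{i\ge1}i2^{-\alpha i}\le C\frac{A^2V^2}m.$$

By Markov's inequality, with positive probability both quantities are at most three times these bounds. ∎

### 5.2 Proof of Theorem 2.2

Identify images with their coordinates $\vartheta$, and let $\vartheta_0$ represent $\beta_0$. Put $\hat\Gamma=W^\top W/n$ and $\Gamma=\mathbb E\hat\Gamma$. By A3, the eigenvalues of $\Gamma$ lie in $[1/\kappa,1]$. Comparing eigenvalues in A3 also gives $\omega_l\le\kappa\rho_l$. The cost (10) is monotone and subadditive in $S$, and nonincreasing in $K$.

*An approximating support.* By Lemma 5.4, write $\beta_0=u+g$, where $\|\nabla u\|_0\le2s$, $g$ has mean zero and $\|g\|_{TV}\le3T_s(\beta_0)$. Let $\mathcal T$ consist of the root and the dyadic squares on which $u$ is not constant. This is a subtree, and $I(\mathcal T)$ contains the Haar support of $u$. At depth $j\ge1$ it has at most $\min(4^j,2s)$ squares, so $|\mathcal T|\le Cd_s$.

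Apply Lemma 5.5 to the Haar coefficients of $g$, with $m=k$, $A=Ck^{-q}$, and $b_l$ equal to $\omega_l^{1/2}$ times the $l$th coordinate vector. Let $S^*$ be the union of the resulting support and $I(\mathcal T)$. Then $\operatorname{cost}_k(S^*)\le C_0k$ for a constant $C_0\ge1$. Let $K$ be the power of two in $[C_0k,2C_0k)$, and write $\operatorname{cost}=\operatorname{cost}_K$. We have

$$\operatorname{cost}(S^*)\le K,\qquad\|(\vartheta_0)_{(S^*)^c}\|_2\le Ct_0. \tag{17}$$

Put $M=100\kappa^2$ and $\zeta=1/(64\kappa^2)$. Taking $c$ small ensures $MK\le n$.

*A uniform deviation bound.* Let $m\ge K$ be an integer. A set of cost at most $m$ has at most $4m$ elements, and there are at most $e^{Cm}$ such sets. Indeed, a subtree is encoded by four bits per node, a subset of $I(\mathcal T)$ takes at most four more bits per node, and (16) counts the other indices.

For each integer $m\ge K$, apply Lemma 5.2 to the subspaces spanned by $\vartheta_0$ and the coordinates in one of these sets. With probability at least $1-Ce^{-k}$, we obtain the following bound for every $S$ and every $\vartheta$ whose support has cost at most $MK$:

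$$\big\|\{(\hat\Gamma-\Gamma)(\vartheta_0-\vartheta)+W^\top\varepsilon/n\}_S\big\|_2\le C\sqrt{\frac{\operatorname{cost}(S)+MK}n}\,\big(\|\vartheta-\vartheta_0\|_2+\sigma\big). \tag{18}$$

To see this, take the inner product with a unit vector $a$ supported in $S$, and let $m=\lceil\operatorname{cost}(S)+MK\rceil$. Lemma 5.2 bounds the noise term directly. If $m\le n$, the other term is bounded by polarization, since $a$ and $\vartheta_0-\vartheta$ lie in a common subspace. If $m>n$, use the Cauchy–Schwarz inequality with $\|a\|_n\le C\sqrt{m/n}$, $\|\vartheta_0-\vartheta\|_n\le C\|\vartheta_0-\vartheta\|_2$ and $\|\Gamma\|\le1$.

*One iteration.* Let $r_*=C_1(\delta+t_0)$ with $C_1$ large. Suppose that $r=r_j>r_*$, that $\|\vartheta^{(j)}-\vartheta_0\|_2\le r$, and that the support of $\vartheta^{(j)}$ has cost at most $MK$. We show that the last two properties hold at step $j+1$. We have

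$$z-\vartheta_0=(I-\Gamma)(\vartheta^{(j)}-\vartheta_0)+(\hat\Gamma-\Gamma)(\vartheta_0-\vartheta^{(j)})+W^\top\varepsilon/n.$$

For large $C_1$ and small $c$, (17) and (18) give $\|(\vartheta_0)_{(S^*)^c}\|_2\le\zeta r$ and

$$\|(z-\vartheta_0)_F\|_2\le r\Big\{1-1/\kappa+\zeta\sqrt{\operatorname{cost}(F)/K+M}\Big\}\quad\text{for all index sets }F. \tag{19}$$

Let $S$ be the set chosen in Step 3, and put $x=\operatorname{cost}(S)/K$. Comparison with $S^*$ gives

$$\tau K(x-1)\le\|z_{S\setminus S^*}\|_2^2\le r^2\big(1+\zeta\sqrt{x+M}\big)^2.$$

Since $\tau K=r^2/(16\kappa^2)$, it follows that

$$x\le1+32\kappa^2+32\kappa^2\zeta^2(x+M)\le M/3+(x+M)/3.$$

Thus $x\le M$. Comparison with $S\cup S^*$ gives $\|z_{S^*\setminus S}\|_2^2\le\tau K$. Now

$$z_S-\vartheta_0=(z-\vartheta_0)_{S\cup S^*}-z_{S^*\setminus S}-(\vartheta_0)_{(S\cup S^*)^c},$$

so (19) yields

$$\|\vartheta^{(j+1)}-\vartheta_0\|_2\le r\Big\{1-\frac1\kappa+\zeta\sqrt{2M+1}+\frac1{4\kappa}+\zeta\Big\}\le\Big(1-\frac1{2\kappa}\Big)r=r_{j+1}.$$

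*Initialization.* On the same event, $\|\beta_0\|_X\le2\|\beta_0\|_n$ and $|\langle\varepsilon,\beta_0\rangle_n|\le C\delta\|\beta_0\|_n$. The identity $\|\beta_0\|_n^2=\langle Y-\varepsilon,\beta_0\rangle_n$ then gives $\|\beta_0\|_n\le\|Y\|_n+C\delta$. Hence $\|\vartheta_0\|_2\le r_0/2+C\delta$.

If $\|\vartheta_0\|_2>r_0$, the zero iterate therefore has error at most $2C\delta$. Otherwise the induction starts at $j=0$ and continues until $r_j\le r_*$ or $j=J$. In both cases, some iterate has an error $h^*$ with $\|h^*\|_X\le C(\delta+t_0)+r_J$.

*Validation.* Condition on the training sample. There are at most $2nJ\le e^{2k}$ distinct iterates. Apply Lemma 5.2, on the validation sample, to the lines spanned by their errors. For $h=\tilde\beta-\beta_0$, Step 4 gives

$$\|h\|_n^2-2\langle\varepsilon,h\rangle_n\le\|h^*\|_n^2-2\langle\varepsilon,h^*\rangle_n$$

on that sample. With probability at least $1-Ce^{-k}$, this implies $\|h\|_X^2\le C\|h^*\|_X^2+C\delta(\|h\|_X+\|h^*\|_X)$. Hence $\|h\|_X\le C(\|h^*\|_X+\delta)$. ∎

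### 5.3 Proof of Theorem 2.3

In the coordinates $\vartheta_l=l^{-q}\langle\beta,\phi_l\rangle$, the design is standard Gaussian and $\|\beta\|_X=\|\vartheta\|_2$. Let $F_m$ be the span of $\phi_1,\dots,\phi_m$. By (6) and the Cauchy–Schwarz inequality,

$$\|g\|_{TV}\le8m^{q+1/2}\|g\|_X\qquad(g\in F_m). \tag{20}$$

We first recall the standard packing argument (see Raskutti et al. 2011). For integers $1\le a\le m$, there is a set $\Omega\subset\{0,1\}^m$ of at least two vectors, each with at most $a$ ones, whose Hamming distances are at least $ca$ and which satisfies $\log|\Omega|\ge ca\log(em/a)$ (Massart 2007, Lemmas 4.7 and 4.10). If all Kullback–Leibler divergences among $|\Omega|$ distributions are at most $\frac12\log|\Omega|$, every test errs with probability at least $1/7$ under one of them (Massart 2007, Corollary 2.18).

Here the divergence is $n\|\vartheta-\vartheta'\|_2^2/(2\sigma^2)$. Place $\Omega$ on any $m$ coordinates and multiply it by $c'\sigma\sqrt{\log(em/a)/n}$, with $c'$ small. If the resulting images belong to $\mathcal B(s,R)$, we obtain the lower bound

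$$c\sigma\sqrt{a\log(em/a)/n}. \tag{21}$$

This bound is trivial when $\sigma=0$. Let $f_1(k)=\sigma\sqrt{k/n}$ and $f_2(k)=Rk^{-q-1/2}$. There are three cases.

*Case 1: $f_1(d_s)\ge f_2(d_s)$.* Then $\mathcal R(d_s)\le2f_1(d_s)$. If $s\ge12$, use the $m=3P/4$ finest wavelets and $a=\lfloor s/12\rfloor$. If $s=0$, use the constant image and $a=m=1$. The images belong to $\mathcal B(s,0)$, and (21) is at least $cf_1(d_s)$.

*Case 2: $f_1(k)=f_2(k)$ for some $k\in[d_s,n]$.* Use the first $m=\lceil k\rceil$ coordinates and $a=m$. By (20), each image has total variation at most $Cc'k^{q+1/2}f_1(k)=Cc'R$, which is at most $R$ for small $c'$. Then (21) is at least $cf_1(k)\ge c\mathcal R(d_s)/2$.

*Case 3: $f_1(n)\le f_2(n)$.* Then $\mathcal R(d_s)\le2f_2(n)$. Draw $\vartheta$ uniformly from the sphere of radius $r=R(2n)^{-q-1/2}/8$ in the first $2n$ coordinates. By (20), this sphere lies in $\mathcal B(0,R)$.

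Let $Q$ project onto the null space of the corresponding $n\times2n$ design matrix. Given the design, $\vartheta'=\vartheta-2Q\vartheta$ has the same law as $\vartheta$ and produces the same responses. With probability $1/2$, $\|Q\vartheta\|_2\ge r/\sqrt2$. On that event, any estimate is at distance at least $r/\sqrt2$ from $\vartheta$ or from $\vartheta'$. By symmetry, its error is at least $r/\sqrt2\ge cf_2(n)$ with probability at least $1/4$. ∎

### 5.4 Proof of Theorem 2.4

Let $h=\hat\beta-\beta_0$. The triangle inequality, applied separately on $S$ and $S^c$, gives

$$\|h\|_{TV}\le2\|(\nabla h)_S\|_1+2T_s(\beta_0)+\|\hat\beta\|_{TV}-\|\beta_0\|_{TV}. \tag{22}$$

Put $x=\|h\|_X$ and $y=k^{-q-1/2}\|h\|_{TV}$. Lemma 5.1(i), with sparsity zero, gives $2|\langle\varepsilon,h\rangle_n|\le C_1\delta(x+y)$. Choose $C_*=2C_1$. Comparing the values of (8) at $\hat\beta$ and $\beta_0$, and using (14) and (22), we get

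$$\|h\|_n^2\le C_1\delta(x+y)+2C_1\delta(6x+2t_0-y)=C_1\delta(13x+4t_0-y).$$

For $\sigma>0$, this gives $y\le13(x+t_0)$ and $\|h\|_n^2\le C\delta(x+t_0)$. Both inequalities also hold for $\sigma=0$, because then $\|h\|_n=0$ and $\|\hat\beta\|_{TV}\le\|\beta_0\|_{TV}$.

Apply Lemma 5.1(iv) with sparsity zero and with $k$ replaced by $c'n$, where $c'$ is the constant in that part. If $k/n$ is small enough,

$$x\le2\|h\|_n+C\{k/(c'n)\}^{q+1/2}y\le C\sqrt{\delta(x+t_0)}+(x+t_0)/2.$$

Therefore $x+y\le C(\delta+t_0)$. ∎

### 5.5 Proof of Theorem 2.5

At least $P/2$ finest wavelets have index greater than $P/4$, and they occupy at least $P/6$ different squares. Let $u$ be the sum of $a=\lfloor s/12\rfloor$ of them with disjoint supports. Then $S=\operatorname{supp}(\nabla u)$ has at most $s$ elements. The edges inside these squares give $\|u\|_{TV}\ge2a$, while $\|u\|_X\le\sqrt a(P/4)^{-q}$. Thus, for some $c_0=c_0(q)>0$,

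$$\|u\|_{TV}\ge c_0D_s^{q+1/2}\|u\|_X.$$

An $m_1\times m_2$ standard Gaussian matrix with $m_1\ge m_2$ has smallest singular value at least $\sqrt{m_1}-\sqrt{m_2}-x$, with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this to the transpose of the first $4n$ columns of the standardized design, and use (20). With probability at least $1-Ce^{-cn}$, we have $\|u\|_n\le2\|u\|_X$, and for every image $h$ there is an image $h^\circ\in F_{4n}$ with

$$A_Xh^\circ=A_Xh,\qquad\|h^\circ\|_{TV}\le Cn^{q+1/2}\|h\|_n. \tag{23}$$

Let $\hat\beta$ solve (7), and put $h=\hat\beta-\beta_0$. We may assume that $\|h\|_X\le(c_0/12)\|\beta_0\|_X$, since otherwise the conclusion holds.

Every subgradient $z$ of the TV seminorm at $\hat\beta$ has the form $\nabla^\top y$, where $\|y\|_\infty\le1$ and $y_e(\nabla\hat\beta)_e=|(\nabla\hat\beta)_e|$ for all edges $e$. Hence $\langle z,g\rangle\le\|g\|_{TV}$ for all $g$, and

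$$\mu\langle z,u\rangle\ge\|(\nabla\hat\beta)_S\|_1-\|(\nabla h)_S\|_1\ge\mu\|u\|_{TV}-2\|(\nabla h)_S\|_1.$$

By (14) with $D=D_s$, every such $z$ satisfies

$$\langle z,u\rangle\ge\tfrac12c_0D_s^{q+1/2}\|u\|_X\ge\tfrac14c_0D_s^{q+1/2}\|u\|_n>0. \tag{24}$$

*Small samples.* The image $\hat\beta$ minimizes TV among images with the same fitted values. So some subgradient $z$ is orthogonal to the null space of $A_X$. For this $z$, (23) gives $\langle z,u\rangle=\langle z,u^\circ\rangle\le Cn^{q+1/2}\|u\|_n$. Together with (24), this forces $n\ge c_1D_s$ for a constant $c_1$. This proves the first case.

*Large samples.* Now let $n\ge c_1D_s$ and $\sigma>0$. There are $\nu\ge0$ and a subgradient $z$ such that

$$\langle\varepsilon,g\rangle_n-\langle h,g\rangle_n=\nu\langle z,g\rangle\quad\text{for all }g. \tag{25}$$

If $\hat\beta$ minimizes the residual sum of squares, take $\nu=0$. Otherwise Slater's condition holds in (7), and (25) is the Karush–Kuhn–Tucker condition. The multiplier of the constraint is nonzero because $z\ne0$ by (24).

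Put $m=\lfloor c_2D_s\rfloor$, with $c_2$ so small that $m\le n/16$ and $16m^{q+1/2}\le\frac14c_0D_s^{q+1/2}$. If $m=0$, the probability statement is vacuous for large $C$, so assume $m\ge1$. Write $\delta_m=\sigma\sqrt{m/n}$.

Let $g\in F_m$ maximize $\langle\varepsilon,g\rangle_n$ subject to $\|g\|_n=1$. The maximum is distributed as $\sigma\chi_m/\sqrt n$. By Gaussian tail bounds, the singular value bound and (20), with probability at least $1-Ce^{-cm}$,

$$\langle\varepsilon,g\rangle_n\ge\delta_m/2,\qquad|\langle\varepsilon,u\rangle_n|\le\delta_m\|u\|_n/4,\qquad\|g\|_{TV}\le16m^{q+1/2}.$$

Then $\langle z,g\rangle\le\langle z,u\rangle/\|u\|_n$ by (24). Applying (25) to $g$ and to $u$ gives

$$\delta_m/2-\|h\|_n\le\nu\langle z,g\rangle\le\nu\langle z,u\rangle/\|u\|_n\le\delta_m/4+\|h\|_n.$$

Hence $\|h\|_n\ge\delta_m/8$.

It remains to pass from $\|h\|_n$ to $\|h\|_X$. Since $\beta_0+h^\circ$ is feasible in (7), we have $\|\hat\beta\|_{TV}\le\|\beta_0\|_{TV}+Cn^{q+1/2}\|h\|_n$. By (22), (14) and $D_s\le n/c_1$,

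$$\|h\|_{TV}\le Cn^{q+1/2}(\|h\|_X+\|h\|_n).$$

Lemma 5.1(iii), with sparsity zero and $k=Kn$ for $K\ge1$, now gives

$$\|h\|_n\le C\sqrt K\|h\|_X+CK^{-q}(\|h\|_X+\|h\|_n).$$

Taking $K$ to be a large constant yields $\|h\|_X\ge c\|h\|_n\ge c\sigma\sqrt{D_s/n}$. None of the events used depends on $\lambda$. ∎

### 5.6 Proof of Theorem 3.1

For a pair $h=(\theta,\beta)$, write $h_i=\theta^\top Z_i+\langle X_i,\beta\rangle$, $\|h\|=\|h\|_{X,Z}$ and $t(h)=t(\beta)$. Since $k\ge p+d_s$, the proofs of Lemmas 5.1 and 5.2 apply to pairs, with $\mathbb R^p\times\mathcal U_m$ in place of $\mathcal U_m$. Define

$$\mathcal D(h)=\frac1n\sum_{i=1}^n\{b(\eta_{0i}+h_i)-b(\eta_{0i})-\dot b(\eta_{0i})h_i\}.$$

We bound $\mathcal D$ from below by the small-ball method (Mendelson 2015). By B1 and the Paley–Zygmund inequality, $\Pr(|v_i|\ge\|v\|/2)\ge4\pi_0$ for every pair $v$ and a constant $\pi_0>0$. By Chebyshev's inequality, $\Pr(|\eta_0|>B')\le2\pi_0$ for a constant $B'$. Thus each event $\{|v_i|\ge\|v\|/2,\ |\eta_{0i}|\le B'\}$ has probability at least $2\pi_0$.

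As $v$ ranges over a subspace of dimension at most $Ck$, these events form a class of VC dimension at most $Ck$. The expected maximal deviation of their empirical frequencies is therefore at most $C\sqrt{k/n}$ (Vershynin 2018, Theorem 8.3.23). Apply the bounded differences inequality and a union bound over $e^{Ck}$ subspaces. Since $k\le cn$, with probability at least $1-e^{-k}$ the frequency is at least $\pi_0$ for every $v\in\mathbb R^p\times\mathcal U_k$.

Let $\chi(h)$ be the vector with entries $\min(|h_i|,1)\,1\{|\eta_{0i}|\le B'\}$. By B2, $b$ is convex and $\ddot b$ is bounded away from zero on $[-B'-1,B'+1]$. Hence $\mathcal D(h)\ge c\|\chi(h)\|_n^2$. For the pair $v$ in Lemma 5.1(ii),

$$\|\chi(h)\|_n\ge\|\chi(v)\|_n-\|h-v\|_n\ge c\min(\|h\|,1)-Ct(h).$$

So, for all $h$,

$$\{\min(\|h\|,1)+t(h)\}^2\le C\{\mathcal D(h)+\tfrac12t(h)^2\}. \tag{26}$$

Now let $h=(\hat\theta-\theta_0,\hat\beta-\beta_0)$. Comparing the values of (15), as in Section 5.1, gives

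$$\mathcal D(h)+\tfrac12t(h)^2-\langle\varepsilon,h\rangle_n\le2t_0^2. \tag{27}$$

By (26) and Lemma 5.1(i), any pair with $\|h\|\le1$ that satisfies (27) obeys $\|h\|+t(h)\le C(\delta+t_0)=C\Delta$.

The left side of (27) is convex along each ray and vanishes at zero. If $\|h\|>1$, then $h/\|h\|$ would also satisfy (27), giving $1\le C\Delta$. This is impossible when $\Delta\le c$ with $c$ small. Hence $\|h\|\le1$ and $\|h\|+t(h)\le C\Delta$, which proves both bounds. ∎
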